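# Optimal Bootstrap Inference for Indirect Effects in Temporally Dependent Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference for the indirect effect of a policy in an experiment with $n$ days and $m$ intervals per day. Luo et al. (2024) bounded the error of a wild bootstrap by $n^{-1/8}$ plus smoothing terms, for horizons below $n^{3/2}$. We obtain sharp rates. For switchback experiments without smoothing, the worst-case error of the wild bootstrap has exact order $\min(1,n^{-1/2}+m/n^2)$. A leave-one-day-out bootstrap has error $O(n^{-1/2})$ for all $m\le e^{cn}$, and no procedure attains a better rate. We also treat general designs and kernel smoothing. Two examples show that the earlier theorem needs a variance condition and needs the regressors to be held fixed in the bootstrap.

## 1 Introduction

Ride-sharing platforms often compare two policies by switching a whole market between them. An experiment lasts $n$ days, each cut into $m$ intervals. A policy affects the current outcome directly, and it affects later outcomes by changing the state of the market. The second channel is the indirect effect (IE).

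Luo et al. (2024) described such experiments by a linear temporal varying coefficient decision process (L-TVCDP). They estimated IE from kernel-smoothed least squares coefficients and calibrated a test by the wild bootstrap. Their main result, Theorem 2, bounds the Kolmogorov error of the bootstrap, with probability tending to one, by
$$C(\sqrt n\,h^2+\sqrt n/m+n^{-1/8}).\tag{1}$$
Here $h$ is the bandwidth, $mh\to\infty$, and $m\asymp n^{c}$ with $1/2\le c<3/2$. Without smoothing, their bound is $Cn^{-1/8}$ for $m=O(n^c)$, $c<3/2$.

The difficulty is that IE is a polynomial of degree $m$ in about $m$ estimated coefficients. The direct bound on its linearization error is $m/n$. Under a switchback design its standard error turns out to be only of order $\sqrt{m/n}$, so this bound is useless once $m\ge n$. Moreover, day-specific random effects keep the outcome errors correlated throughout the day.

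We make four contributions. Firstly, the proof of (1) implicitly takes the standard error to be of order $m/\sqrt n$. In that regime we improve (1) to $C(\sqrt n\,h^2+n^{-1/2})$ for all $2\le m\le e^{cn}$.

Secondly, for switchback designs we prove the bound $C(n^{-1/2}+m/n^2+\sqrt{nm}\,h^2)$. Without smoothing, the rate is thus $n^{-1/2}$ over the whole range of Luo et al., and consistency extends to $m=o(n^2)$.

Thirdly, we show that a leave-one-day-out bootstrap removes the dependence on the horizon. Its error under switchback designs is $O(n^{-1/2})$ for all $m\le e^{cn}$. It needs no bandwidth and no smoothness of the coefficients, and it loses no first-order precision.

Fourthly, we prove lower bounds for each of the terms $n^{-1/2}$, $m/n^2$ and $\sqrt{nm}\,h^2$. The last of these shows that (1) does not hold without a variance condition. We also show that regenerating the states inside the bootstrap can make it inconsistent.

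### 1.1 Related works

The bound (1) rests on the Gaussian approximation method of Chernozhukov et al. (2013). Li et al. (2024) extended this analysis to quantile effects, and Wen et al. (2025) compared mean squared errors across switchback designs. We know of no earlier improvement of (1). Bootstrap methods for off-policy evaluation in Markov decision processes are studied by Hao et al. (2021) and Wang et al. (2026). Those models have no day-specific random effects.

Rates near $n^{-1/2}$ are now available for high-dimensional sums over rectangles (Chernozhukov et al., 2023; Lopes and Masini, 2026), but the level sets of our statistic are not rectangles. Pinelis and Molzon (2016) gave optimal-order bounds for the delta method. Koltchinskii (2022) treated smooth functionals of many low-dimensional models when their number is below $n$. Our switchback results need cancellations within the Taylor remainder, because $m$ may be far larger than $n$.

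Several of our tools are borrowed. We use the Berry–Esseen inequality of Chen and Shao (2007), the inequality of Efron and Stein (1981), and the coupling measure of dependence of Wu (2005). Lemma 5 adapts the Gaussian form of Stein's method in Nourdin and Peccati (2009) and Pimentel (2022). The martingale argument in Lemma 4(b) parallels that of Yin and Wang (2020). Cattaneo and Jansson (2018) observed that a bootstrap can reproduce the bias caused by a nonlinear plug-in step. Multipliers applied to jackknife quantities appear in Chen and Kato (2020) and MacKinnon et al. (2023).

### 1.2 Paper outline

Section 2 gives the model and the procedures. Section 3 states the results, and Section 4 discusses them. All proofs are in the appendices.

## 2 Policy evaluation for temporally dependent experiments

### 2.1 The L-TVCDP model

In interval $t$ of day $i$ we observe a state $S_{it}\in\mathbb R^d$, an action $A_{it}\in\{0,1\}$ and an outcome $Y_{it}$. With $Z_{it}=(1,S_{it}^\top,A_{it})^\top$, the model is
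$$Y_{it}=\beta_{0t}+S_{it}^\top\beta_t+A_{it}\gamma_t+e_{it},\qquad S_{i,t+1}=\phi_{0t}+\Phi_tS_{it}+A_{it}\Gamma_t+\varepsilon_{it}.$$
We abbreviate this as $O_{it}=\vartheta_t^\top Z_{it}+r_{it}$, where $O_{it}=(Y_{it},S_{i,t+1}^\top)^\top$ and $r_{it}=(e_{it},\varepsilon_{it}^\top)^\top$. The first column of $\vartheta_t$ holds the outcome coefficients. The state columns are omitted at $t=m$. By Proposition 1 of Luo et al.,
$$\mathrm{IE}=F(\vartheta)=\sum_{t=1}^m\beta_t^\top s_t,\qquad s_1=0,\quad s_{t+1}=\Phi_ts_t+\Gamma_t .$$
We test $H_0:\mathrm{IE}\le0$ against $H_1:\mathrm{IE}>0$.

### 2.2 Estimation and testing procedures for IE

Let $\widehat\vartheta_t$ be the ordinary least squares (OLS) estimator at time $t$, defined arbitrarily if the Gram matrix is singular. Let $\Omega$ smooth each coefficient over time, with weights proportional to $K\{(t-k)/(mh)\}$ that sum to one over $k$. We write $h=0$ for no smoothing, that is, $\Omega=I$. The estimator is $\widehat{\mathrm{IE}}=F(\widetilde\vartheta)$, where $\widetilde\vartheta=\Omega\widehat\vartheta$.

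Both procedures below use i.i.d. $N(0,1)$ multipliers $\xi_1,\dots,\xi_n$, independent of the data. They reject when $\widehat{\mathrm{IE}}$ exceeds the upper $\alpha$ quantile of $T^*$ given the data.

> **Algorithm 1 (wild bootstrap).**
> 1. Let $\widehat r_{it}$ be the OLS residual $O_{it}-\widehat\vartheta_t^\top Z_{it}$ or the smoothed residual $O_{it}-\widetilde\vartheta_t^\top Z_{it}$.
> 2. Compute $\widehat\Delta^*_t=(\sum_iZ_{it}Z_{it}^\top)^{-1}\sum_i\xi_iZ_{it}\widehat r_{it}^\top$.
> 3. Set $T^*=F(\widetilde\vartheta+\Omega\widehat\Delta^*)-\widehat{\mathrm{IE}}$.

> **Algorithm 2 (leave-one-day-out bootstrap).**
> 1. Compute the estimator $\widehat{\mathrm{IE}}^{(-i)}$ without day $i$, for each $i$.
> 2. Set $T^*=\sum_i\xi_i(\widehat{\mathrm{IE}}-\widehat{\mathrm{IE}}^{(-i)})$.

Algorithm 2 needs no simulation, since $T^*$ is conditionally Gaussian.

Algorithm 1 with smoothed residuals gives the statistic analysed in the proof of (1). The pseudocode of Luo et al. describes a different, *recursive* scheme. It starts from the observed $S_{i1}$, generates $O^*_{it}=\widetilde\vartheta_t^\top Z^*_{it}+\xi_i\widehat r_{it}$ with $Z^*_{it}$ containing the regenerated state, and refits the estimator.

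For each procedure, define
$$\rho=\sup_z\big|\mathbb P(\widehat{\mathrm{IE}}-\mathrm{IE}\le z)-\mathbb P(T^*\le z\mid\mathrm{Data})\big| .$$
We write $\rho_{\rm ols}$ and $\rho_{\rm sm}$ for the two versions of Algorithm 1, and $\rho_{\rm jk}$ for Algorithm 2.

## 3 Theoretical analysis

Fix $C_0<\infty$ and $q\in(0,1)$, and let $G_t=n^{-1}\sum_i\mathbb E(Z_{it}Z_{it}^\top)$.

**Assumption 1.** The days are independent. For all $i$ and $t$, we have $\mathbb E(r_{it}\mid Z_{it})=0$, $|S_{it}|\le C_0$, $\mathbb E\exp(e_{it}^2/C_0^2)\le2$ and $\lambda_{\min}(G_t)\ge1/C_0$.

**Assumption 2.** $|\vartheta_t|\le C_0$, and $\|\Phi_{t-1}\cdots\Phi_k\|\le C_0q^{t-k}$ for $k<t$.

**Assumption 3** (needed only if $h>0$). $K$ is a symmetric Lipschitz density on $[-1,1]$ with $K(0)>0$. Also $\vartheta_t=\vartheta^0(t/m)$, where the first two derivatives of $\vartheta^0$ are bounded by $C_0$.

The outcome errors may be arbitrarily dependent within a day. We state a tail condition on them explicitly; the proof of (1) uses exponential tail bounds as well. Assumption 2 follows from the eigenvalue and smoothness conditions of Luo et al. Indeed, by compactness some fixed power of $\Phi_t$ has norm at most $1/4$ for all $t$. A product of that many consecutive matrices differs from this power by $O(1/m)$.

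The positive constants $c,c_0,C$ depend only on $d,C_0,q$ and $K$. **Throughout, $2\le m\le e^{c_0n}$ and $0\le h\le c_0$**, with $c_0$ sufficiently small. Define
$$\chi_i=(G_t^{-1}Z_{it}r_{it}^\top)_{t\le m},\qquad g_h=\Omega^\top\nabla F(\Omega\vartheta),\qquad \psi_i=\langle g_h,\chi_i\rangle,\qquad \sigma_h^2=\frac1n\sum_i\mathbb E\psi_i^2 .$$
Thus $\sigma_h/\sqrt n$ is the first-order standard error of $\widehat{\mathrm{IE}}$.

We first give a bound for general designs.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\sigma_h>0$, and let $\kappa=m/\sigma_h$. Then each of $\rho_{\rm ols},\rho_{\rm sm},\rho_{\rm jk}$ satisfies*
$$\mathbb E\rho\le C(\kappa^2n^{-1/2}+\kappa\sqrt n\,h^2).$$

The anti-concentration step in the proof of (1) takes $\widehat{\mathrm{IE}}/m$ to fluctuate on the scale $n^{-1/2}$, which means $\kappa=O(1)$. In this regime Theorem 1 replaces $n^{-1/8}$ by $n^{-1/2}$, removes the term $\sqrt n/m$, and allows exponential horizons.

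We next turn to switchback designs, for which $\kappa$ is unbounded.

**Assumption 4.** There are independent variables $\zeta_{ik}$, $0\le k<m$, independent of the outcome errors, with the following properties.

1. $Z_{it}$ is a function of $\zeta_{i0},\dots,\zeta_{i,t-1}$, and $\varepsilon_{it}$ has mean zero given these variables.
2. For $k<t$, replacing $\zeta_{ik}$ by an independent copy changes $Z_{it}$ by at most $C_0q^{t-k}$ in $L^1$.
3. Either (a) the days form two fixed groups, which follow a fixed action sequence and its complement, or (b) the days form one group. The trajectories $(Z_{it})_t$ are identically distributed within each group.

Suppose the initial state, the state errors at different times, and the outcome error process are independent, with the same law on each day. Then case (a) covers switchback designs of any block length, including the alternating-day design. If the group labels are randomized, we condition on them. Case (b) covers independent randomization of blocks of bounded length.

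**Proposition 1.** *Under Assumptions 1–4, $\sigma_h^2\le Cm$ and $|\sigma_h-\sigma_0|\le C\sqrt{mh}$. If also $\mathrm{Cov}(\varepsilon_{it}\mid\zeta_{i0},\dots,\zeta_{i,t-1})\succeq I/C_0$, then $\sigma_0^2\ge c\sum_{t\ge2}|\beta_t|^2$.*

So $\sigma_h\asymp\sqrt m$ whenever the state noise is nondegenerate, the states affect the outcomes over a fixed fraction of the day, and $h$ is small. This includes the null case $\Gamma\equiv0$. In these cases, smoothing with $h\to0$ does not reduce the first-order variance.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $\sigma_h^2\ge m/C_0$. Then*
$$\mathbb E\rho_{\rm ols}\le C\Big(\frac1{\sqrt n}+\frac m{n^2}+\sqrt{nm}\,h^2\Big),\qquad \mathbb E\rho_{\rm sm}\le C\Big(\frac1{\sqrt n}+\frac{\sqrt m}{n}+\sqrt{nm}\,h^2\Big).$$

Algorithm 2 removes the dependence on $m$. Let $\Psi$ be the standard normal distribution function, and let $z_\alpha=\Psi^{-1}(1-\alpha)$.

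**Theorem 3.** *Suppose $h=0$, Assumptions 1, 2 and 4 hold, and $\sigma_0^2\ge m/C_0$. Then, for all $2\le m\le e^{c_0n}$,*
$$\mathbb E\rho_{\rm jk}\le Cn^{-1/2}.$$
*The test rejects with probability $\Psi(\sqrt n\,\mathrm{IE}/\sigma_0-z_\alpha)+o(1)$ as $n\to\infty$, uniformly over these models and horizons.*

Some exponential limit on $m$ is unavoidable. Take $d=1$, $\Phi\equiv0$, Rademacher state errors and the alternating-day design. The state errors of an interval agree across all days with probability $2^{1-n}$, independently over intervals, and the next Gram matrix is then singular. So if $m/2^n\to\infty$, the OLS estimator is not unique with probability tending to one.

Finally, we give lower bounds. They use the following model.

**Model 1.** Let $d=1$ and let $n$ be even. Half of the days have $A_{it}\equiv1$ and the rest have $A_{it}\equiv0$. Set
$$S_{i,t+1}=S_{it}/2+\Gamma_tA_{it}+\varepsilon_{it},\qquad Y_{it}=\beta_tS_{it}+\eta_i .$$
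All $S_{i1},\varepsilon_{it},\eta_i$ are independent, and $S_{i1}$ and $\varepsilon_{it}$ are Rademacher. The day effect $\eta_i$ equals $1$ or $-1$ with probability $\pi/2$ each and is otherwise zero, where $\pi\in[1/2,1]$.

**Theorem 4.** *Consider Model 1. In (i) and (ii), let $\beta_t=\Gamma_t=1$, $h=0$ and $n\ge C$.*

*(i) Let $\mathcal F_\pi$ be the distribution function of $\widehat{\mathrm{IE}}-\mathrm{IE}$. Every estimator $\widehat{\mathcal F}$ satisfies $\sup_\pi\mathbb E_\pi\sup_z|\widehat{\mathcal F}(z)-\mathcal F_\pi(z)|\ge cn^{-1/2}$.*

*(ii) $\sup_\pi\mathbb E_\pi\rho_{\rm ols}\asymp\min(1,\ n^{-1/2}+m/n^2)$.*

*(iii) Let $\beta_t=\Gamma_t=w(t/m)$, where $w\ne0$ is $C^2$ with compact support in $(0,1)$. Suppose $h\to0$, $mh\to\infty$ and $m=o(n^2)$. Then each of $\rho_{\rm ols}$ and $\rho_{\rm sm}$ tends to zero in probability if and only if $\sqrt{nm}\,h^2\to0$. Both tend to one if $\sqrt{nm}\,h^2\to\infty$.*

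Part (i) shows that Theorem 3 is rate optimal at every horizon it covers. Part (ii) shows that $m=o(n^2)$ is the exact threshold for the unsmoothed wild bootstrap. The next result explains why Algorithm 1 holds the regressors fixed.

**Proposition 2.** *In Model 1, let $\beta_t=\Gamma_t=\pi=1$, $m\to\infty$, $m=o(n)$ and $h\to0$. Then $\sqrt{n/m}\,(\widehat{\mathrm{IE}}-\mathrm{IE})$ converges in law to $N(0,25)$. For the recursive scheme, the conditional law of $\sqrt{n/m}\,T^*$, after a data-dependent shift, converges in probability to $N(0,34)$.*

The choice $m\asymp n^{3/4}$, $h=n^{-1/3}$ makes (1) tend to zero, yet it gives inconsistency in both Theorem 4(iii) and Proposition 2. At this horizon, first-order expansions suffice for both conclusions. These expansions are unchanged if the daily treatments are i.i.d. fair coins, as in the sampling assumption of Luo et al.

## 4 Discussion

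For inference on IE in a switchback experiment, our results favour the unsmoothed estimator with Algorithm 2. It has the same first-order variance as the smoothed estimator, and its distribution is estimated at the optimal rate up to exponential horizons.

Several questions remain. We have not shown that the term $\sqrt m/n$ for smoothed residuals is sharp. The factor $\kappa^2$ in Theorem 1 may be improvable for designs outside Assumption 4. We have also not treated spatio-temporal designs, where the symmetry between days used in Lemma 4 takes a different form.

## A Auxiliary lemmas

Assumptions 1–3 are in force, and $\sigma=\sigma_h$. We write $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for vector norms. The $L^p$ norm is $\|\cdot\|_p$, where $p\ge2$ is fixed and constants may depend on $p$.

### A.1 Reduction to day averages

Call a nonnegative array *summable* if fixing any one index and summing over the others gives at most $C$. Call a $C^4$ function *tame* if, for each order from one to four, the suprema of its absolute partial derivatives form a summable array. For a vector-valued map, the output coordinate counts as an additional index.

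Contracting two summable arrays along one index gives a summable array. By the chain rule, composition therefore preserves tameness. Linear maps with bounded absolute row and column sums are tame. So are maps that act separately on blocks of bounded size and have bounded derivatives.

**Lemma 1.** *$\Omega$ is tame, and $F$ is tame on a cube of constant radius about $\vartheta$. Moreover, $|\Omega\vartheta-\vartheta|_\infty\le Ch$ and $|\Omega\vartheta-\vartheta|_1\le Cmh^2$. Consequently $B=F(\Omega\vartheta)-F(\vartheta)$ satisfies $|B|\le Cmh^2$.*

*Proof.* If $mh<1$, then $\Omega=I$. Otherwise the weights are at most $C/(mh)$ and vanish for $|t-k|>mh$, so the row and column sums are bounded. The smoothing error is $O(h)$ at the $O(mh)$ times near the ends of the day. Elsewhere the weights are symmetric, and the error is $O(h^2)$.

If $\|\Phi_t'-\Phi_t\|\le\delta$ for all $t$, expanding the product gives $\|\Phi'_{t-1}\cdots\Phi'_k\|\le C_0(q+C_0\delta)^{t-k}$, where we take $C_0\ge1$. Choose $\delta$ so that $\bar q=q+C_0\delta<1$. Now $s_t=\sum_{k<t}\Phi_{t-1}\cdots\Phi_{k+1}\Gamma_k$ is bounded on the cube. Its derivative in coefficients at times $t_1,\dots,t_j$ vanishes unless all these times precede $t$, and is then $O(\bar q^{\,t-\min_l t_l})$. These arrays are summable. Hence $\vartheta\mapsto(s_t)_t$ and $F$ are tame. ∎

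Define
$$V_i=(Z_{it}Z_{it}^\top,\ Z_{it}r_{it}^\top)_{t\le m},\qquad X_i=(V_i-\mathbb EV_i,\ \xi_iV_i),\qquad \bar X=(\bar x,\bar x^*)=\frac1n\sum_iX_i .$$
The $X_i$ are independent and centred, with $O(m)$ sub-exponential coordinates. By the Marcinkiewicz–Zygmund inequality, each coordinate of $\bar X$ has $L^p$ norm at most $Cn^{-1/2}$.

Let $\Pi=I$ for OLS residuals and $\Pi=\Omega$ for smoothed residuals. For $x=(P_t,Q_t)_t$ and $x^*=(P_t^*,Q_t^*)_t$, put
$$\Delta_t=(G_t+P_t)^{-1}Q_t,\qquad \Delta_t^*=(G_t+P_t)^{-1}\{Q_t^*-P_t^*(\Pi\Delta)_t\},$$
$$f(x)=F\{\Omega(\vartheta+\Delta)\},\qquad f^*(x,x^*)=F\{\Omega(\vartheta+\Delta+\Delta^*)\}-f(x).$$
For a small constant $\delta$, both functions are tame on the cube of radius $2\delta$ about zero. Apply to each input coordinate a fixed smooth map into $[-2\delta,2\delta]$ that has bounded derivatives and is the identity on $[-\delta,\delta]$. This makes $f$ and $f^*$ globally tame and bounded by $Cm$.

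Let $\mathcal E$ be the event that $|\bar X|_\infty\le\delta/2$ and $\max_i|V_i|_\infty\le n\delta/2$. Bernstein's inequality gives $\mathbb P(\mathcal E^c)\le Cmne^{-cn}$. Since $c_0$ is small,
$$m\,\mathbb P(\mathcal E^c)^{1/8}\le Ce^{-cn}.\tag{2}$$
We call a variable *negligible* if its $L^4$ norm is at most $Ce^{-cn}$.

On $\mathcal E$ we have $\widehat{\mathrm{IE}}=f(\bar x)$ and $\widehat{\mathrm{IE}}^{(-i)}=f(\bar x-V_i/n)$. With OLS residuals, also $T^*=f^*(\bar X)$. With smoothed residuals, $\widehat\Delta_t^*-\Delta_t^*=-(G_t+P_t)^{-1}P_t^*(\Omega\vartheta-\vartheta)_t$. Hence Lemma 1 gives
$$|T^*-f^*(\bar X)|\le Cmh^2|\bar X|_\infty\quad\text{on }\mathcal E.\tag{3}$$

Let $\mathsf R$ and $\mathsf R^*$ be $f$ and $f^*$ minus their first-order Taylor polynomials at zero. With $R=\mathsf R(\bar x)$ and $R^*=\mathsf R^*(\bar X)$,
$$f(\bar x)=\mathrm{IE}+B+\frac1n\sum_i\psi_i+R,\qquad f^*(\bar X)=\frac1n\sum_i\xi_i\psi_i+R^*.\tag{4}$$
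Set $z_i=(0,V_i)$, and define
$$L_i=n\{R-\mathsf R(\bar x-V_i/n)\}=\int_0^1\nabla\mathsf R(\bar x-uV_i/n)^\top V_i\,du,\qquad L_i^*=n\frac{\partial R^*}{\partial\xi_i}=\nabla\mathsf R^*(\bar X)^\top z_i .$$
Then
$$n\{f(\bar x)-f(\bar x-V_i/n)\}=\psi_i+L_i.\tag{5}$$
If $M_{jl}$ is the summable array of second-derivative bounds, then
$$\begin{aligned}|\mathsf R(x)-\mathsf R(x')|&\le\sum_{j,l}M_{jl}|x_j-x_j'|(|x_l|+|x_l'|),\\ |\nabla\mathsf R(x)^\top z-\nabla\mathsf R(x')^\top z'|&\le\sum_{j,l}M_{jl}(|z_j||x_l-x_l'|+|z_j-z_j'||x_l'|).\end{aligned}\tag{6}$$
The same inequalities hold for $\mathsf R^*$.

**Lemma 2.** *We have*
$$\|\psi_i\|_p\le Cm,\qquad \|R\|_p+\|R^*\|_p\le\frac{Cm}n,\qquad \|L_i\|_p+\|L_i^*\|_p\le\frac{Cm}{\sqrt n},\qquad |\mathbb ER-\mathbb ER^*|\le\frac{Cm}{n^2}.$$

*Proof.* The entries of $g_h$ are bounded, which gives the first bound. The next two follow from (6) with $x'=0$ and Hölder's inequality.

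All third and fourth mixed moments of $\bar X$ are $O(n^{-2})$. Taylor's formula and tameness therefore give
$$\mathbb ER^*=\frac1{2n^2}\sum_i\mathbb E\{X_i^\top\nabla^2f^*(0)X_i\}+O(m/n^2),$$
and the analogous formula for $\mathbb ER$. Let $\tau_i=\nabla^2(F\circ\Omega)(\vartheta)[\chi_i,\chi_i]$.

For $f$, the $i$th quadratic form is $\tau_i-2\langle g_h,(G_t^{-1}P_{it}\chi_{it})_t\rangle$, where $P_{it}=Z_{it}Z_{it}^\top-\mathbb E(Z_{it}Z_{it}^\top)$. The second term has mean zero because $\mathbb E(r_{it}\mid Z_{it})=0$.

For $f^*$, the $(x,x)$ block of the Hessian vanishes because $f^*(x,0)=0$. The cross block carries one factor $\xi_i$ and has mean zero. The $(x^*,x^*)$ block gives $\xi_i^2\tau_i$. So the two leading terms agree. ∎

### A.2 Cancellation under switchback designs

In this subsection Assumption 4 holds. Let $\mathbb E^\circ$ denote expectation given $e=(e_{it})_{i,t}$ and $\xi$. The days remain independent under this conditioning.

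Let $\mathcal U\subset\mathbb R^{d+2}$ be spanned by the intercept and action coordinates in case (a), and by the intercept coordinate in case (b). For $u\in\mathcal U$, the number $Z_{it}^\top u$ is nonrandom. For each group and each $t$, some $u\in\mathcal U$ makes $Z_{it}^\top u$ the indicator of that group. For this $u$ and any $i$ in the group, $G_tu$ is a positive multiple of $\mathbb EZ_{it}$. Hence
$$G_t^{-1}\mathbb EZ_{it}\in\mathcal U,\qquad G_t^{-1}\mathbb E(Z_{it}Z_{it}^\top)\,\mathcal U\subset\mathcal U.\tag{7}$$
The function $F\circ\Omega$ is unchanged when vectors in $\mathcal U$ are added to the outcome coefficients.

**Lemma 3.** *Let $g$ be nonrandom and vanish at the coordinates of $\beta_{0t}$ and $\gamma_t$. Then $\mathbb E^\circ\langle g,\chi_i\rangle=0$ and $\|\langle g,\chi_i\rangle\|_p\le C|g|_2$. In particular, $\mathbb E^\circ\psi_i=0$ and $\|\psi_i\|_p\le C\sqrt m$. Moreover,*
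$$\|R-\mathbb E^\circ R\|_p+\|R^*-\mathbb E^\circ R^*\|_p\le\frac{C\sqrt m}n,\qquad \|L_i-\mathbb E^\circ L_i\|_p+\|L_i^*-\mathbb E^\circ L_i^*\|_p\le C\sqrt{\frac mn}.$$

*Proof.* Let the superscript $[k]$ denote replacement of $\zeta_{1k},\dots,\zeta_{nk}$ by independent copies. Reveal these vectors in the order of $k$. The $k$th martingale difference of a statistic $W$ is a conditional expectation of $W-W^{[k]}$. The inequalities of Burkholder, Minkowski and Jensen give
$$\|W-\mathbb E^\circ W\|_p^2\le C\sum_{k<m}\|W-W^{[k]}\|_p^2.\tag{8}$$

The states are bounded, and $\varepsilon_{it}$ is linear in $(Z_{it},Z_{i,t+1})$. So the time-$t$ block of $V_i-V_i^{[k]}$ vanishes for $t<k$, and otherwise has $L^p$ norm at most $Cq^{(t-k)/p}$. The differences $X_i-X_i^{[k]}$ are independent and centred. Therefore
$$\sum_j\|V_{ij}-V_{ij}^{[k]}\|_p\le C,\qquad \sum_j\|\bar X_j-\bar X_j^{[k]}\|_p\le Cn^{-1/2}.$$
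By (6), each replacement changes $R$ and $R^*$ by $O(n^{-1})$ in $L^p$. It changes $L_i$ and $L_i^*$ by $O(n^{-1/2})$. Now (8) gives the displayed bounds.

Finally, $\mathbb E^\circ\chi_{it}=G_t^{-1}(\mathbb EZ_{it})(e_{it},0)$, so (7) gives $\mathbb E^\circ\langle g,\chi_i\rangle=0$. By (8) and Young's inequality,
$$\|\langle g,\chi_i\rangle\|_p^2\le C\sum_k\Big(\sum_{t\ge k}|g_t|q^{(t-k)/p}\Big)^2\le C|g|_2^2.\qquad∎$$

The conditional means need a separate argument, since day effects need not average out over time. Define $v_m=0$ and $v_t=\beta_{t+1}+\Phi_{t+1}^\top v_{t+1}$. These vectors are bounded. The derivatives of $F$ in $\beta_t$, $\Phi_t$ and $\Gamma_t$ are $s_t$, $v_ts_t^\top$ and $v_t$.

**Lemma 4.**

*(a) $\mathbb E^\circ R-\mathbb ER$ and $\mathbb E^\circ L_i-\mathbb EL_i$ are negligible. With OLS residuals, so is $\mathbb E(R^*\mid e)-\mathbb ER^*$.*

*(b) If $h=0$, then $\mathbb ER$ and $\mathbb EL_i$ are negligible.*

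*(c) $\|\mathbb E^\circ R^*-\mathbb ER^*\|_p\le Cmn^{-3/2}$ and $\|\mathbb E^\circ L_i^*\|_p\le Cm/n$.*

*Proof.* (a) Let $\mathcal A$ be the event that all coordinates of $\bar x$ not involving $e$ lie in $[-\delta,\delta]$. Since $F$ is linear in $\beta$, on $\mathcal A$ we have
$$\widehat{\mathrm{IE}}=\Lambda+\sum_{i,t}\ell_{it}e_{it},\qquad|\Lambda|\le Cm,\quad|\ell_{it}|\le C/n,$$
where $\mathcal A$, $\Lambda$ and $\ell_{it}$ depend only on the regressors.

Fix $t$, and add a constant to $e_{it}$ for all $i$ in one group. The OLS outcome coefficients move within $\mathcal U$, so $\widehat{\mathrm{IE}}$ does not change. Hence the $\ell_{it}$ sum to zero over the group. Permuting the trajectories within the group preserves their law and $\mathcal A$, and permutes the $\ell_{it}$. It follows that $\mathbb E(\ell_{it}1_{\mathcal A})=0$. Thus $\mathbb E^\circ(\widehat{\mathrm{IE}}\,1_{\mathcal A})=\mathbb E(\Lambda1_{\mathcal A})$ is nonrandom.

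The difference $f(\bar x)-\widehat{\mathrm{IE}}\,1_{\mathcal A}$ vanishes on $\mathcal E$ and has $L^8$ norm $O(m)$. It is negligible by (2). With (4) and $\mathbb E^\circ\psi_i=0$, this proves the claim for $R$. The same argument for the days other than $i$, with $\bar x-V_i/n$ in place of $\bar x$, proves the claim for $L_i$ through (5).

For $R^*$, define $\mathcal A$ through $\bar X$. Then $T^*$ is affine in $e$ on $\mathcal A$, with coefficients at most $C(1+|\xi_i|)/n$. The group shift leaves the OLS residuals, and hence $T^*$, unchanged. We permute the multipliers together with the trajectories and conclude as before, now conditioning on $e$ alone.

(b) If $h=0$, then $\Lambda=\sum_t\beta_t^\top\widehat s_t$, where $\widehat s_t$ uses the OLS coefficients. Subtracting the recursions for $\widehat s_t$ and $s_t$ gives
$$\Lambda-\mathrm{IE}=\sum_{t<m}v_t^\top\{(\widehat\Phi_t-\Phi_t)\widehat s_t+\widehat\Gamma_t-\Gamma_t\}.$$
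Let $\mathcal A_t\supset\mathcal A$ impose the bound $\delta$ only on the Gram coordinates up to time $t$ and on the averages of $Z_{ik}\varepsilon_{ik}^\top$ with $k<t$. This event and $\widehat s_t$ are determined by the $\zeta_{ik}$ with $k<t$. On $\mathcal A_t$, the $t$th summand is bounded and has conditional mean zero given those variables. Therefore $|\mathbb E\{(\Lambda-\mathrm{IE})1_{\mathcal A}\}|\le Cm\,\mathbb P(\mathcal A^c)$, and $\mathbb Ef(\bar x)-\mathrm{IE}$ is negligible. The same holds with day $i$ deleted. Now use (4) and (5).

(c) Let $\mathcal V$ be the linear space of $(x,x^*)$ such that, for every $t$:

- $P_t=0$ and $G_t^{-1}P_t^*\,\mathcal U\subset\mathcal U$;
- $G_t^{-1}Q_t$ and $G_t^{-1}Q_t^*$ have first column in $\mathcal U$ and all other columns zero.

On $\mathcal V$, the matrices $\Delta_t$ and $\Delta_t^*$ have the same column structure. So $f^*$ vanishes on $\mathcal V$ near zero. With $H=\nabla^2f^*(0)$, this gives $y^\top Hy'=0$ for all $y,y'\in\mathcal V$.

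By (7), $\mathbb E^\circ X_i$ and $\mathbb E^\circ z_i$ lie in $\mathcal V$. Conditional independence of the days then removes all terms involving two different days:
$$\mathbb E^\circ(\bar X^\top H\bar X)=n^{-2}\sum_i\mathbb E^\circ(X_i^\top HX_i),\qquad \mathbb E^\circ(\bar X^\top Hz_i)=n^{-1}\mathbb E^\circ(X_i^\top Hz_i).$$
The summands in the first identity are independent and $O(m)$ in $L^p$. So the first expression deviates from its mean by $O(mn^{-3/2})$. The second expression is $O(m/n)$. By tameness,
$$\|R^*-\tfrac12\bar X^\top H\bar X\|_p\le Cmn^{-3/2},\qquad\|L_i^*-\bar X^\top Hz_i\|_p\le Cm/n,$$
and the claim follows. ∎

### A.3 Two normal approximation inequalities

Let $a_i$ be a centred function of day $i$, with $\sum_i\mathbb Ea_i^2=1$. Let $D$ be a function of all days, and let $D_i$ be a function of the days other than $i$. Theorem 2.1 of Chen and Shao (2007), with the Cauchy–Schwarz inequality, gives
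$$\sup_z\Big|\mathbb P\Big(\sum_ia_i+D\le z\Big)-\Psi(z)\Big|\le6.1\sum_i\mathbb E|a_i|^3+\|D\|_2+\sqrt n\max_i\|D-D_i\|_2.\tag{9}$$

The next lemma lets the bootstrap remainder enter through its mean and its second moment. This is what produces $m/n^2$ instead of $\sqrt m/n$.

**Lemma 5.** *Let $\xi\sim N(0,I_n)$ and $a\in\mathbb R^n$, and let $D=D(\xi)$ be $C^1$ with bounded gradient. Then*
$$\sup_z|\mathbb P(a^\top\xi+D\le z)-\mathbb E\Psi(z-D)|\le\big|1-|a|_2^2\big|+\mathbb E|a^\top\nabla D|.$$

*Proof.* Let $\varphi=\Psi'$ and $u(x,y)=\Psi(x\wedge y)\{1-\Psi(x\vee y)\}/\varphi(x)$. This function is bounded and continuous. For $x\ne y$, it satisfies
$$\partial_xu-xu=1(x\le y)-\Psi(y),\qquad|\partial_xu|\le1$$
(Chen et al., 2011, Lemmas 2.2 and 2.3). For $x<y$, we have $|\partial_yu|=\varphi(y)\Psi(x)/\varphi(x)\le\Psi(y)\le1$, because $\Psi/\varphi$ is increasing. The case $x>y$ is symmetric. So $u$ is Lipschitz.

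Suppose $z$ is not an atom of $a^\top\xi+D$, and evaluate $u$ at $(a^\top\xi,z-D)$. Gaussian integration by parts gives
$$\mathbb E\{(a^\top\xi)u\}=\mathbb E\{|a|_2^2\,\partial_xu-(a^\top\nabla D)\,\partial_yu\}.$$
Substituting this into the differential equation proves the bound at $z$. Right continuity extends it to all $z$. ∎

## B Proof of Proposition 1

Lemma 3 gives $\sigma_h^2\le Cm$ and $|\sigma_h-\sigma_0|\le C|g_h-g_0|_2$. We show that
$$|g_h-g_0|_2^2\le Cmh.\tag{10}$$
We may assume $mh\ge1$. Assumption 3 gives $s_{t+1}-s_t=\Phi_t(s_t-s_{t-1})+O(1/m)$. Hence $|s_{t+1}-s_t|\le C(q^t+1/m)$, and likewise $|v_{t+1}-v_t|\le C(q^{m-t}+1/m)$. So $g_0$ has bounded total variation in time.

Apart from $O(mh)$ columns near the ends, column $k$ of $\Omega$ is a probability vector supported within $mh$ of $k$. Therefore $|\Omega^\top g_0-g_0|_1\le Cmh$. Lemma 1 also gives $|\nabla F(\Omega\vartheta)-g_0|_1\le Cmh^2$. Since $g_h$ and $g_0$ have bounded entries, (10) follows.

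For $h=0$, $\psi_i$ is the sum of a term linear in $e$ and the martingale
$$\sum_{t<m}(v_t^\top\varepsilon_{it})Z_{it}^\top G_t^{-1}b_t,\qquad b_t=(0,s_t^\top,1)^\top.$$
The two parts are uncorrelated. Hence $\sigma_0^2\ge c\sum_t|v_t|^2\,b_t^\top G_t^{-1}b_t\ge c\sum_t|v_t|^2$. The identity $\beta_{t+1}=v_t-\Phi_{t+1}^\top v_{t+1}$ completes the proof. ∎

## C Proofs of Theorems 1, 2 and 3

Let $\lambda=m$ for Theorem 1 and $\lambda=\sqrt m$ for Theorems 2 and 3. In this appendix $\kappa=\lambda/\sigma$. Then $\kappa\ge c$ always, and $\kappa\le C$ in Theorems 2 and 3. Put $\mu=\mathbb ER$ and $a_i=\psi_i/(\sigma\sqrt n)$.

Lemma 2 in the first case, and Lemmas 3 and 4(a) in the second, give
$$\|\psi_i\|_4\le C\lambda,\qquad\|R-\mu\|_2\le C\lambda/n,\qquad\|L_i-\mathbb EL_i\|_2\le C\lambda/\sqrt n.$$
In particular $\sum_i\mathbb Ea_i^4\le C\kappa^4/n$, and so
$$\sum_i\mathbb E|a_i|^3+\mathbb E\big||a|_2^2-1\big|\le C\kappa^2n^{-1/2}.\tag{11}$$
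By (2), the event $\mathcal E^c$ contributes at most $Ce^{-cn}$ to each expected distance below.

**Step 1: the sampling law.** Set $D=\sqrt n(R-\mu)/\sigma$ and $D_i=D-(L_i-\mathbb EL_i)/(\sigma\sqrt n)$. Since $\bar x-V_i/n$ does not depend on day $i$, neither does $D_i$. By (4), (9) and (11),
$$\sup_z\Big|\mathbb P\Big\{\frac{\sqrt n}{\sigma}(\widehat{\mathrm{IE}}-\mathrm{IE}-B-\mu)\le z\Big\}-\Psi(z)\Big|\le C\kappa^2n^{-1/2}.\tag{12}$$

**Step 2: the wild bootstrap.** Let $\mathbb E^*$ and $\mathbb P^*$ condition on the data. With $D^*=\sqrt n(R^*-\mu)/\sigma$, we have
$$\frac{\sqrt n}\sigma\{f^*(\bar X)-\mu\}=a^\top\xi+D^*,\qquad a^\top\nabla_\xi D^*=\frac1{n\sigma^2}\sum_i\psi_iL_i^*.$$

For Theorem 1, Lemma 2 gives $\mathbb E|D^*|+\mathbb E|a^\top\nabla_\xi D^*|\le C\kappa n^{-1/2}$. Apply Lemma 5 conditionally on the data and use (11). The expected Kolmogorov distance between the conditional law of $a^\top\xi+D^*$ and $N(0,1)$ is at most $C\kappa^2n^{-1/2}$.

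For Theorem 2, Lemma 3 gives
$$\mathbb E\Big|\sum_i\psi_i(L_i^*-\mathbb E^\circ L_i^*)\Big|\le Cm\sqrt n.$$
Given $(e,\xi)$, the $\psi_i$ are independent and centred. Lemma 4(c) therefore gives
$$\Big\|\sum_i\psi_i\,\mathbb E^\circ L_i^*\Big\|_2\le Cm^{3/2}n^{-1/2}.$$
Write $\nu=\sqrt m/n$. Lemma 5 and (11) now yield
$$\mathbb E\sup_z\big|\mathbb P^*(a^\top\xi+D^*\le z)-\mathbb E^*\Psi(z-D^*)\big|\le C(1+\nu)n^{-1/2}.\tag{13}$$
Lemmas 2, 3 and 4(c) give
$$\|D^*\|_4\le C(n^{-1/2}+\nu).\tag{14}$$
So for either choice of residuals, the expected distance to $N(0,1)$ is at most $C(n^{-1/2}+\nu)$.

For OLS residuals, we use the sharper inequality
$$|\mathbb E^*\Psi(z-D^*)-\Psi(z)|\le|\mathbb E^*D^*|+\mathbb E^*(D^*)^2.$$
Since $\xi$ is independent of the data, $\mathbb E^*\mathbb E^\circ R^*=\mathbb E(R^*\mid e)$. Hence
$$\mathbb E^*R^*-\mu=\mathbb E^*(R^*-\mathbb E^\circ R^*)+\{\mathbb E(R^*\mid e)-\mathbb ER^*\}+(\mathbb ER^*-\mathbb ER).$$
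By Lemmas 3, 4(a) and 2, these terms are $O(\sqrt m/n)$ in $L^2$, negligible, and $O(m/n^2)$, respectively. Thus $\mathbb E|\mathbb E^*D^*|\le C(1+\nu)n^{-1/2}$. By (13), (14) and $2\nu n^{-1/2}\le\nu^2+n^{-1}$, the expected distance to $N(0,1)$ is at most $C(n^{-1/2}+\nu^2)$.

It remains to account for $B$ in (12) and for the difference (3). Both are at most $Cmh^2$. As the normal density is bounded, they add at most $C\sqrt n\,mh^2/\sigma$ to $\mathbb E\rho$. This proves Theorem 2 and the wild bootstrap parts of Theorem 1.

**Step 3: the leave-one-day-out bootstrap.** By (5), outside an event of exponentially small probability, $T^*$ has conditional law $N(0,\widehat\sigma^2/n)$, where $\widehat\sigma^2=n^{-1}\sum_i(\psi_i+L_i)^2$.

Lemma 2 for Theorem 1, and Lemma 4(b) for Theorem 3, give $|\mu|\le C\lambda/n$ and $\|L_i\|_2\le C\lambda/\sqrt n$. By the triangle inequality and (11),
$$\mathbb E|\widehat\sigma/\sigma-1|\le\mathbb E\big||a|_2-1\big|+\max_i\|L_i\|_2/\sigma\le C\kappa^2n^{-1/2}.$$
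The Kolmogorov distance between $N(0,1)$ and $N(0,u^2)$ is at most $C|u-1|$ for $u\ge0$. With (12), we obtain
$$\mathbb E\rho_{\rm jk}\le C(\kappa^2n^{-1/2}+\sqrt n\,|B|/\sigma).$$
This completes Theorem 1. It also proves the bound in Theorem 3, where $B=0$. The test rejects when $\sqrt n\,\widehat{\mathrm{IE}}>z_\alpha\widehat\sigma$, so the power formula follows from (12) and $\mathbb E|\widehat\sigma/\sigma-1|\to0$. ∎

## D Proof of Theorem 4

Write $A_i$ for the action on day $i$. Put $\alpha_i=2A_i-1$, $U_{it}=S_{it}-s_tA_i$ and $\omega_t=\mathbb EU_{it}^2\in[1,4/3]$. Then $U_{i,t+1}=U_{it}/2+\varepsilon_{it}$. Reparametrize both regressions by $(1,A_i,U_{it})$. The coordinates of $\chi_{it}$ then satisfy
$$\chi_{it}^\beta=U_{it}\eta_i/\omega_t,\qquad s_t\chi_{it}^\Phi+\chi_{it}^\Gamma=2\alpha_i\varepsilon_{it}.\tag{15}$$
For $h=0$, therefore, $\psi_i=\psi_i'+\psi_i''$, where
$$\psi_i'=\eta_i\sum_ts_tU_{it}/\omega_t,\qquad\psi_i''=2\alpha_i\sum_{t<m}v_t\varepsilon_{it}.\tag{16}$$
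When $\beta_t=\Gamma_t=1$, we have $s_{t+1},v_t\in[1,2]$ for $1\le t<m$. The $U_{it}$ have nonnegative, geometrically decaying correlations. Hence $\sigma^2=\pi\Sigma_1+\Sigma_2$, where $\Sigma_1,\Sigma_2\asymp m$ do not depend on $\pi$.

**(i)** Take $\pi_0=1/2$ and $\pi_1=1/2+\ell/\sqrt n$. The corresponding variances differ by a relative amount of order $\ell/\sqrt n$. By (12) and Lemma 4(b),
$$\sup_z|\mathcal F_{\pi_0}(z)-\mathcal F_{\pi_1}(z)|\ge(c\ell-C)n^{-1/2}\ge n^{-1/2}$$
for a sufficiently large constant $\ell$.

The two models differ only in the law of the $\eta_i$, so their Kullback–Leibler divergence is at most $C\ell^2$. By Lemma 2.6 of Tsybakov (2009), $\int\min(d\mathbb P_{\pi_0},d\mathbb P_{\pi_1})\ge\frac12e^{-C\ell^2}$. By the triangle inequality, the two risks of any estimator sum to at least $\frac12e^{-C\ell^2}n^{-1/2}$.

**(ii)** The upper bound is Theorem 2. For $m<n$, the lower bound follows from (i). So let $m\ge n$.

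We first show that $\|D^*\|_2\ge c\nu$. Let $\Xi=\sum_i\alpha_i\eta_i(\xi_i^2-1)$, which has mean zero and variance at most $2n$. Two Gaussian integrations by parts, followed by tameness, give
$$\mathbb E(R^*\Xi)=n^{-2}\sum_i\mathbb E\{\alpha_i\eta_i\,z_i^\top\nabla^2f^*(\bar X)z_i\}=n^{-2}\sum_i\mathbb E(\alpha_i\eta_i\tau_i)+O(mn^{-3/2}),$$
where $\tau_i=\nabla^2F(\vartheta)[\chi_i,\chi_i]$.

Let $\dot s_t$ be the derivative of $s_t$ in direction $\chi_i$. By (15), $\dot s_{t+1}=\dot s_t/2+2\alpha_i\varepsilon_{it}$, so $\dot s_t=2\alpha_i(U_{it}-2^{1-t}U_{i1})$. Now $\tau_i$ equals $2\sum_t\chi_{it}^\beta\dot s_t$ plus a term free of $\eta_i$. Thus
$$\mathbb E(\alpha_i\eta_i\tau_i)=4\pi\sum_{t=2}^m(1-4^{1-t}/\omega_t)\ge\tfrac32(m-1).$$
So $\mathbb E(R^*\Xi)\ge cm/n$ for large $n$. The Cauchy–Schwarz inequality gives $\mathrm{Var}(R^*)\ge cm^2/n^3$, and hence $\|D^*\|_2\ge c\nu$. By (14) and the Paley–Zygmund inequality, there is a constant $c_1>0$ with
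$$\mathbb P(|D^*|\ge c_1\nu)\ge c_1.\tag{17}$$

Suppose that $\nu$ exceeds a large constant $\nu_0$. Since $\mathbb E(a^\top\xi)^2=1$, (17) gives $\mathbb P(|a^\top\xi+D^*|\ge c_1\nu/2)\ge c_1-C\nu^{-2}$. By (12), the standardized sampling law gives the same set probability at most $C\nu^{-2}+Cn^{-1/2}$. So $\mathbb E\rho_{\rm ols}\ge c$.

Suppose now that $\nu\le\nu_0$. For all real $x$,
$$\{\Psi(1)-\Psi(-1)\}-\{\Psi(1-x)-\Psi(-1-x)\}\ge c\min(x^2,1).$$
Compare the two standardized laws on $(-1,1]$, using (12), (13) and (17). This gives $\mathbb E\rho_{\rm ols}\ge c\min(\nu^2,1)-Cn^{-1/2}$. A suitable weighted average of this bound and the bound in (i) proves (ii).

**(iii)** Let $k_2=\int u^2K(u)\,du>0$. Uniformly in $t$, the smoothed values of $\beta_t$ and $\Gamma_t$ are $w(t/m)+\frac12k_2h^2w''(t/m)+o(h^2)$. Since $F=\sum_{k<t}2^{k+1-t}\beta_t\Gamma_k$,
$$B=2k_2mh^2\Big\{\int ww''+o(1)\Big\}=-2k_2mh^2\Big\{\int(w')^2+o(1)\Big\}.$$
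Proposition 1 gives $\sigma\asymp\sqrt m$, so $\sqrt n\,|B|/\sigma\asymp\sqrt{nm}\,h^2$.

By (12), the sampling law is within $o(1)$ of $N(B+\mu,\sigma^2/n)$. By (13) and (14), the conditional law of $f^*(\bar X)$ is within $o_p(1)$ of $N(\mu,\sigma^2/n)$. Since $|\bar X|_\infty=o_p(1)$, (3) gives $T^*-f^*(\bar X)=o_p(|B|)$.

Along any subsequence with $\sqrt n\,|B|/\sigma\to b\in[0,\infty]$, both distances therefore converge in probability to $2\Psi(b/2)-1$. This proves (iii). ∎

## E Proof of Proposition 2

The coefficients are constant, so $\Omega\vartheta=\vartheta$. Away from the ends of the day, $s_t\to2$, $v_t\to2$ and $\omega_t\to4/3$ geometrically. By (16),
$$\mathbb E(\psi_i')^2\sim9m,\qquad\mathbb E(\psi_i'')^2\sim16m.$$
These variables are uncorrelated and have fourth moments $O(m^2)$. By (10), smoothing changes $\psi_i$ by $o(\sqrt m)$ in $L^2$. By Lemma 2, $R=o_p(\sqrt{m/n})$. The first limit follows from (4).

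For the recursive scheme, let $J_t(\vartheta)Z_{i1}$ be the regressor at time $t$ on the noise-free trajectory started from $Z_{i1}$. The map $\vartheta\mapsto(J_t)_t$ is tame, by the argument in Lemma 1. Induction on $t$ gives
$$Z_{it}^*=\xi_iZ_{it}+(1-\xi_i)J_t(\widetilde\vartheta)Z_{i1}.$$
Let $W_{it}$ stack $Z_{i1}$, $Z_{it}$ and $r_{it}$. The refitted estimator is then a function of the averages $n^{-1}\sum_i\xi_i^jW_{it}W_{it}^\top$, $j=0,1,2$.

At the expectations of these averages, the bootstrap score $n^{-1}\sum_i\xi_iZ_{it}^*\widehat r_{it}^\top$ is zero. The bootstrap Gram matrix there is $G_t$, because $J_t(\vartheta)Z_{i1}=\mathbb E(Z_{it}\mid Z_{i1})$. So the function is tame on a small cube about the expectations. Since $m=o(n)$, Chebyshev's inequality and a union bound place the averages in this cube with probability tending to one. Taylor's formula gives
$$T^*=C_n+\frac1n\sum_i\xi_i\big\langle g_h,(G_t^{-1}Z_{it}^0r_{it}^\top)_t\big\rangle+O_p(m/n).$$
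Here $C_n$ depends only on the data, and $Z_{it}^0$ is $Z_{it}$ with $U_{it}$ replaced by $\xi_iU_{it}+(1-\xi_i)2^{1-t}U_{i1}$.

The linear bound of Lemma 3 holds for this array by the same proof. So (10) allows us to replace $g_h$ by $g_0$, at a cost $o_p(\sqrt{m/n})$. The term with $2^{1-t}U_{i1}$ contributes $O_p(n^{-1/2})$. The calculation in (15) and (16) now gives
$$T^*=C_n+\frac1n\sum_i(\xi_i^2\psi_i'+\xi_i\psi_i'')+o_p(\sqrt{m/n}).$$
Since $\mathrm{Var}(\xi_i^2)=2$ and $\mathrm{Cov}(\xi_i^2,\xi_i)=0$, the conditional variance of the average is $\{2\cdot9+16+o_p(1)\}m/n$. The fourth-moment bounds verify the conditional Lyapunov condition, and the limit is $N(0,34)$. ∎
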